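# A Sharp Sauer–Shelah Lemma for the Internal Growth of Monotone Scenario Decision Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Berger and Jungers introduced the internal growth function $\tau$ of a scenario decision algorithm. They proved that sub-exponential internal growth implies the PAC property, and that the converse holds for stable monotone algorithms. This paper determines how much of the converse survives without stability. A monotone algorithm is PAC exactly when its dVC dimension $d$ is finite. We prove that it then satisfies $\tau(m)=O_d(m^d2^{m/2})$, and $\tau(m)=O(2^{m/2})$ if $d=1$. For every $d\ge1$, we construct a monotone algorithm that attains the corresponding bound up to a factor depending only on $d$. Thus, for fixed $d\ge2$, dropping stability multiplies the Sauer–Shelah bound by a factor of order exactly $2^{m/2}$. We also show that the exponential growth rates of monotone algorithms form precisely the set $[1,\sqrt2]\cup\{2\}$, and that such an algorithm is PAC if and only if its rate is at most $\sqrt2$.

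## 1 Introduction

A scenario decision algorithm receives independent samples of a random constraint and returns a decision that satisfies them. It is *PAC* if, once the sample is large enough, its decision very probably satisfies most of the constraints, whatever their distribution. Berger & Jungers (2026) unified the VC and compression criteria for this property through the *internal growth function* $\tau(m)$. This function counts the satisfaction patterns that the algorithm can produce on a set of $m$ constraints when its inputs come from that same set. Sub-exponential internal growth implies the PAC property.

Their converse uses two assumptions. *Monotonicity* says that more samples lead to more satisfied constraints. *Stability* says that a sample which is already satisfied does not change the output. Under both assumptions, the Sauer–Shelah dichotomy holds: either $\tau$ is polynomially bounded and the algorithm is PAC, or $\tau(m)=2^m$ for all $m$ and it is not. However, stability is easily lost. For instance, an algorithm that puts a safety margin around every sampled obstacle is monotone but in general not stable.

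In this paper, we determine how fast the internal growth function of a monotone PAC algorithm can grow. There is still a dichotomy, but it separates two exponential regimes. It is governed by the *dVC dimension* $d$ of Berger & Jungers (2025), whose finiteness characterizes the PAC property of monotone algorithms (Section 3). The table gives the largest possible order of $\tau(m)$ as $m\to\infty$, up to factors depending only on $d$.

| Algorithms | dVC dimension | PAC | Largest order of $\tau(m)$ |
|---|---|---|---|
| stable monotone | $1\le d<\infty$ | yes | $m^d$ (known) |
| monotone | $d=1$ | yes | $2^{m/2}$ |
| monotone | $2\le d<\infty$ | yes | $m^d\,2^{m/2}$ |
| monotone | $d=\infty$ | no | $2^m$ |

The two middle rows are our main result. We prove the upper bounds first (Section 4). We then give matching constructions and find all possible exponential growth rates (Section 5). Finally, we apply the results to safety margins and to neighborhoods in graphs (Section 6).

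**Related works**

The first row follows from Berger & Jungers (2026, Proposition 2 and the proof of Lemma 5), which rest on the lemma of Sauer (1972) and Shelah (1972). On a finite set, a stable monotone algorithm is a closure operator. The corresponding extremal problem for closure systems was studied by Prisner (2000) and Albano & Chornomaz (2017). Without stability, one obtains the *domination operators* of Pfaltz (2015), of which closed neighborhoods in graphs are an example. Carr et al. (2020, Theorem 3.1) count these neighborhoods in products of two complete graphs, and a special case of their formula already has order $2^{m/2}$ (see Section 6). We are not aware of an earlier general upper bound with base $\sqrt2$, or of a construction of order $m^d2^{m/2}$.

Our upper bound is related to the disambiguation of partial concept classes. Alon et al. (2022) show that a partial class of VC dimension $d$ on $m$ points has a disambiguation of size $m^{O(d\log m)}$, and that polynomial size is impossible in general. Together with Lemma 2 below, their upper bound gives $\tau(m)\le m^{O(d\log m)}2^{m/2}$. Most of our work goes into replacing the first factor by the optimal one. We borrow two techniques for this: restriction to a dense subcube (Göös et al., 2016) and counting by random sampling (Clarkson & Shor, 1989).

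Hanneke (2016) proves sample bounds without a $\log(1/\epsilon)$ factor for monotone rules under VC or compression assumptions. Calafiore (2026) obtains sharp risk bounds for LP-type rules, whose locality axiom is a form of stability. These assumptions fail for our extremal algorithms, so we include a short proof of the PAC property by standard tools (Proposition 1).

**Notation** We write $[m]=\{1,\dots,m\}$, $\Phi_d(m)=\sum_{i=0}^d\binom mi$ and $\log=\log_2$. The set of finite tuples over $X$ is $X^*$. A *$d$-subset* is a subset with exactly $d$ elements, and $G-x$ stands for $G\setminus\{x\}$. A *$\lambda$-random subset* of $S$ contains each element of $S$ independently with probability $\lambda$.

## 2 Problem statement

### 2.1 Scenario decision algorithms and internal growth

We use the abstract framework of Berger & Jungers (2026), in which a decision is identified with the set of constraints that it satisfies. All events under consideration are assumed measurable. Our constructions use countable constraint sets.

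**Definition 1.** A *scenario decision algorithm* on a set $X$ is a map $A:X^*\to2^X$ such that $\{x_1,\dots,x_m\}\subseteq A(x_1,\dots,x_m)$ for every tuple. It is *PAC* if for all $\epsilon,\delta\in(0,1)$ there is $N$ such that, for all $m\ge N$ and all probability measures $\mu$ on $X$,
$$\mu^m(\{\boldsymbol x\in X^m:\mu(A(\boldsymbol x))\ge1-\epsilon\})\ge1-\delta .$$
The quantity $1-\mu(A(\boldsymbol x))$ is the *risk*.

**Definition 2.** For finite $S\subseteq X$, let $\rho(S)=|\{A(\boldsymbol x)\cap S:\boldsymbol x\in S^*\}|$. The *internal growth function* and the *growth rate* of $A$ are
$$\tau(m)=\max_{|S|\le m}\rho(S),\qquad \gamma(A)=\limsup_{m\to\infty}\tau(m)^{1/m}.$$

We always have $\gamma(A)\in[1,2]$. The *slow internal growth* property of Berger and Jungers is the condition $\gamma(A)=1$.

### 2.2 Stability and monotonicity

**Definition 3.** The algorithm $A$ is *stable* if $y\in A(\boldsymbol x)$ implies $A(\boldsymbol x,y)=A(\boldsymbol x)$. It is *monotone* if $A(\boldsymbol x)\subseteq A(\boldsymbol y)$ whenever every entry of $\boldsymbol x$ occurs in $\boldsymbol y$.

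The output of a monotone algorithm depends only on the set of its samples. We therefore write $A(T)$ for finite $T\subseteq X$.

**Problem 1.** Determine the largest possible internal growth of a monotone PAC algorithm.

## 3 The dVC dimension

In this section, we recall the parameter that governs Problem 1 and collect its basic properties.

**Definition 4.** An *operator* on a finite set $S$ is a map $B:2^S\to2^S$ such that $T\subseteq B(T)\subseteq B(T')$ whenever $T\subseteq T'$. A set $G$ is *free* for $B$ if $x\notin B(G-x)$ for all $x\in G$. Given $W\subseteq S$, a set $C\subseteq W$ is *closed in $W$* if $B(C)\cap W=C$.

Finite free sets of a monotone algorithm are defined in the same way. The *dVC dimension* of the algorithm is the supremum of their sizes.

Subsets of free sets are free. By monotonicity, $G$ is free for $A$ if and only if $A(T)\cap G=T$ for all $T\subseteq G$. Hence Definition 4 agrees with that of Berger & Jungers (2025).

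The next lemma gathers standard facts. Parts (ii) and (iii) are leave-one-out arguments; compare Gärtner & Welzl (2001).

**Lemma 1.** *Let $B$ be an operator on $S$ whose free sets have at most $b$ elements.*

*(i) Every set $C$ closed in $W$ is the smallest set closed in $W$ that contains some free set $G_C\subseteq C$. In particular, $W$ has at most as many closed subsets as free subsets.*

*(ii) If $Y\subseteq S$ and $W$ is a $\lambda$-random subset of $S$ with $\lambda>0$, then $\mathbb E|Y\setminus B(Y\cap W)|\le b/\lambda$.*

*(iii) Every $T\subseteq S$ has a subset $Z$ with $T\subseteq B(Z)$ and $|Z|\le2b\lceil\log(|T|+1)\rceil$.*

*Proof.* (i) Choose a minimal $G\subseteq C$ such that every closed set containing $G$ contains $C$. If some $x\in G$ belonged to $B(G-x)$, every closed set containing $G-x$ would contain $x$, contradicting minimality.

For the other parts, observe that for every $H\subseteq S$ the set $\{x\in H:x\notin B(H-x)\}$ is free. It therefore has at most $b$ elements.

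(ii) Let $H=Y\cap W$. For $x\in Y$, the event $x\notin B(H-x)$ is independent of the event $x\in W$, and it is implied by $x\notin B(H)$. Thus $b\ge\lambda\sum_{x\in Y}\mathbb P(x\notin B(H))$.

(iii) Suppose that $|T|>2b$. Choose a uniform $(2b+1)$-subset $H$ of $T$ and a uniform $x\in H$, and let $Z_1=H-x$. Then $\mathbb P(x\notin B(Z_1))<1/2$, and given $Z_1$, the point $x$ is uniform on $T\setminus Z_1$. So some $2b$-subset $Z_1$ satisfies $|T\setminus B(Z_1)|<|T|/2$. If $|T|\le2b$, take $Z_1=T$ instead. Repeat with $T\setminus B(Z_1)$. Nothing remains after $\lceil\log(|T|+1)\rceil$ rounds, and we let $Z$ be the union of the chosen sets. □

**Proposition 1.** *Let $A$ be a monotone algorithm of dVC dimension $d$. Then $\tau(m)=2^m$ if and only if $m\le d$. Moreover, $A$ is PAC if and only if $d<\infty$, in which case Definition 1 holds for every*
$$N\ge\frac e\epsilon\Big(d+\Big\lceil\ln\frac1\delta\Big\rceil\Big).$$

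*Proof.* If $\rho(S)=2^{|S|}$, then $T\mapsto A(T)\cap S$ is a bijection of $2^S$ that maps each set to a superset. Summing cardinalities shows that it is the identity, so $S$ is free. Conversely, a free set $S$ has $\rho(S)=2^{|S|}$. This proves the first claim.

If $d=\infty$, the uniform measure on a free set of size $2m$ gives risk at least $1/2$ after $m$ samples. So $A$ is not PAC, as in Berger & Jungers (2025, Theorem 4).

Let $d<\infty$. As in Campi & Garatti (2008), we bound the moments of the risk $R$ after $m$ samples. Let $k=\lceil\ln(1/\delta)\rceil$, draw $x_1,\dots,x_{m+k}$ independently, and define an operator on $[m+k]$ by
$$B(J)=\{i:x_i\in A(\{x_j:j\in J\})\}.$$
A free set of $B$ indexes distinct points that form a free set of $A$, so it has at most $d$ elements.

We use the set-pair inequality of Bollobás (1965): if $|G_i|\le d$, $|H_i|\le k$, and $G_i\cap H_j=\emptyset$ exactly when $i=j$, then there are at most $\binom{d+k}k$ pairs $(G_i,H_i)$. By Lemma 1(i), it applies to the pairs $(G_C,[m+k]\setminus C)$, where $C$ ranges over the $m$-subsets closed in $[m+k]$. Since $\mathbb ER^k$ is the probability that $[m]$ is closed, exchangeability gives
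$$\mathbb ER^k\le\binom{d+k}k\Big/\binom{m+k}k\le\Big(\frac{d+k}m\Big)^k .$$
For $m\ge e(d+k)/\epsilon$, Markov's inequality yields $\mathbb P(R>\epsilon)\le e^{-k}\le\delta$. □

*Remark 1.* If $A$ is also stable, then $A(T)\cap S$ is closed in $S$ for every $T\subseteq S$. Lemma 1(i) then recovers the bound $\tau(m)\le\Phi_d(m)$. The order $m^d$ is attained by the algorithm that returns the downward closure of its input in a disjoint union of $d$ infinite chains.

## 4 Monotone PAC algorithms have growth rate at most $\sqrt2$

In this section, we prove the upper bounds announced in the introduction.

**Theorem 1.** *There are constants $\kappa_d=2^{O(d^3)}$ such that every monotone algorithm of dVC dimension at most $d$ satisfies, for all $m$,*
$$\tau(m)\le\begin{cases}\kappa_1\,2^{m/2}&\text{if }d=1,\\ \kappa_d\,\Phi_d(m)\,2^{m/2}&\text{if }2\le d<\infty.\end{cases}$$

### Proof of Theorem 1

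Both bounds increase with $m$, so it suffices to bound $\rho(S)$ for a set $S$ of size $m$. Throughout the proof, $A$ denotes the operator $T\mapsto A(T)\cap S$ on $S$. It has no free set of size $d+1$.

Call a family $\mathcal T\subseteq2^S$ *separated* if $A$ is injective on it. Then $\rho(S)$ is the largest size of a separated family. Say that $Y$ *sandwiches* $T$ if $T\subseteq Y\subseteq A(T)$. The base $\sqrt2$ comes from the following observation.

**Lemma 2.** *A set $Y$ sandwiches at most $2^{\min\{|Y|,\,m-|Y|\}}\le2^{m/2}$ members of a separated family.*

*Proof.* These members are distinct subsets of $Y$, and their images are distinct supersets of $Y$. □

If $Z$ is as in Lemma 1(iii), then $A(Z)$ sandwiches $T$. This already gives
$$\rho(S)\le\Phi_{2d\lceil\log(m+1)\rceil}(m)\,2^{m/2}.$$
To reach the optimal factor, we show that Lemma 2 can be nearly tight only if $A$ behaves almost like a closure operator near $Y$. We then show that few sets suffice to sandwich the inputs where this happens.

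**Definition 5.** Let $s\ge1$ be an integer. A point $y$ is *$s$-fragile over $Y$* if there is a set $D$ with $|D|\le s$ such that $y\notin A(F)$ for every $d$-subset $F$ of $Y\setminus D$.

An *$s$-frame* of $T$ is a pair $(Y,E)$ of disjoint subsets of $S$ such that:

- (F1) $T\subseteq Y$, $\;Y\cup E\subseteq A(T)$, $\;|E|\le s$ and $\big||Y|-m/2\big|\le s$;
- (F2) $|A(F)\setminus Y|\le s$ for every $d$-subset $F$ of $Y$;
- (F3) every point of $S\setminus(Y\cup E)$ is $s$-fragile over $Y$.

If $s\ge m$, then $(T,\emptyset)$ is an $s$-frame of $T$. Set $c=24d^24^d$.

**Lemma 3.** *Let $k\ge1$ be an integer. Let $\mathcal T$ be a separated family of at least $2^{m/2-k}$ sets, all sandwiched by one set $Y_0$. Then some member of $\mathcal T$ has a $ck$-frame.*

*Proof.* Put $\eta=2^{-d-1}$, $\beta=2(1-\eta)^{1/d}$ and $\ell=d2^{d+3}k$. Note that $\ell\ge16$ and $ck=3d2^d\ell\ge6\ell$.

1) *Choice of $Y$.* Among all pairs $I\subseteq Y\subseteq Y_0$, choose one that maximizes $|\mathcal U|\,\beta^{-|Y\setminus I|}$, where
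$$\mathcal U=\{T\in\mathcal T:I\subseteq T\subseteq Y\}.$$
Let $j=|Y_0|-|Y\setminus I|$. Lemma 2 gives $|Y_0|\le m/2+k$. Comparison with the pair $(\emptyset,Y_0)$ therefore yields
$$2^{|Y_0|-j}\ge|\mathcal U|\ge|\mathcal T|\beta^{-j}\ge2^{|Y_0|-2k}\beta^{-j}.$$
Since $\log(2/\beta)\ge\eta/d$, it follows that $j\le2kd/\eta=\ell/2$. Hence $|\mathcal U|\ge2^{m/2-k-j}\ge2^{m/2-\ell}$. The set $Y$ sandwiches every member of $\mathcal U$, so Lemma 2 gives
$$\big||Y|-m/2\big|\le\ell,\qquad |\mathcal U|\ge2^{\max\{|Y|,\,m-|Y|\}-2\ell}.\tag{1}$$

2) *Proof of (F2).* Let $F$ be a $d$-subset of $Y$, and put $G=F\setminus I$ and $g=|G|$. Prescribing $T\cap G$ amounts to passing to another pair, in which $|Y\setminus I|$ is smaller by $g$. By maximality, each value of $T\cap G$ occurs for at most a fraction $\beta^{-g}\le2^{-g}/(1-\eta)$ of $\mathcal U$. So the fraction of members that do not contain $F$ is at most
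$$\frac{1-2^{-g}}{1-\eta}\le\frac{1-2\eta}{1-\eta}\le1-\eta .$$
The remaining members have distinct images, all containing $Y\cup A(F)$. Thus $\eta|\mathcal U|\le2^{m-|Y|-|A(F)\setminus Y|}$. By (1), $|A(F)\setminus Y|\le2\ell+d+1\le3\ell$.

3) *Proof of (F1).* Let $E$ be the set of points $y\in S\setminus Y$ such that $y\notin A(T)$ for at most a fraction $1/(8\ell)$ of the members $T\in\mathcal U$. By a union bound, any set of at most $4\ell$ points of $E$ lies in $A(T)$ for at least half of the members. If $|E|\ge4\ell$, this gives $|\mathcal U|/2\le2^{m-|Y|-4\ell}$, contradicting (1). So $|E|<4\ell$, and some $T\in\mathcal U$ satisfies $E\subseteq A(T)$. Condition (F1) holds for this $T$.

4) *Proof of (F3).* Let $y\in S\setminus(Y\cup E)$. Take a maximal collection $F_1,\dots,F_q$ of pairwise disjoint $d$-subsets of $Y$ with $y\in A(F_i)$. A member of $\mathcal U$ whose image omits $y$ contains no $F_i$. Therefore
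$$\frac{|\mathcal U|}{8\ell}\le(1-2^{-d})^q\,2^{|Y|}\le2^{|Y|-q2^{-d}} .$$
By (1), $q\le2^d(2\ell+\log(8\ell))\le3\cdot2^d\ell$. The set $D=\bigcup_iF_i$ thus has at most $ck$ elements. By maximality of the collection, it witnesses that $y$ is $ck$-fragile over $Y$. □

**Lemma 4.** *For every $Y\subseteq S$, at most $(d+1)^2s$ points of $Y$ are $s$-fragile over $Y$.*

*Proof.* Suppose that there are $u>(d+1)^2s$ such points $y$, with witnesses $D_y$. Choose distinct $y_0,\dots,y_d$ among them uniformly at random. The probability that $y_j\in D_{y_i}$ for some $i\ne j$ is at most $d(d+1)s/(u-1)<1$. When this event fails, $\{y_0,\dots,y_d\}$ is free, a contradiction. □

We now remove the fragile points from the outputs of $A$, in a way that does not refer to any particular frame. Fix $s$, and put $r=2(d+1)^2s$ and $b=(d+2)r$. For a $d$-subset $F$ of $S$, let $\mathsf{Fr}(F)$ be the set of points of $A(F)$ that are $2s$-fragile over $A(F)$. Lemma 4 gives $|\mathsf{Fr}(F)|\le r$. Define an operator on $S$ by
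$$B(Y)=Y\cup\bigcup_{F\subseteq Y,\ |F|=d}\big(A(F)\setminus\mathsf{Fr}(F)\big).$$
Its free sets may have more than $d$ elements, but such sets are rare.

**Lemma 5.** *The operator $B$ has the following properties.*

*(i) If $(Y,E)$ is an $s$-frame, then $B(Y)\subseteq Y\cup E$.*

*(ii) Its free sets have at most $b$ elements.*

*(iii) If $W$ is a $p$-random subset of $S$ with $p\le1/(2r)$, then the expected number of sets closed in $W$ for $B$ is at most $2\Phi_d(m)$.*

*Proof.* (i) Let $F$ be a $d$-subset of $Y$, and let $y\in A(F)\setminus(Y\cup E)$. Let $D$ witness (F3) for $y$. By (F2), the set $D\cup(A(F)\setminus Y)$ has at most $2s$ elements. Removing it from $A(F)$ leaves a subset of $Y\setminus D$. Hence $y\in\mathsf{Fr}(F)$.

(ii) Let $G$ be free for $B$, with $|G|\ge d+1$. A $(d+1)$-subset $H$ of $G$ is not free for $A$, so it contains a point $x\in A(H-x)$. Since $x\notin B(H-x)$, we get
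$$H=F\cup\{x\}\quad\text{with }|F|=d\text{ and }x\in\mathsf{Fr}(F).\tag{2}$$
Thus $\binom{|G|}{d+1}\le r\binom{|G|}d$, which gives $|G|\le d+(d+1)r\le b$.

(iii) Let $f_j$ be the number of free $j$-subsets for $B$, and let $j\ge d$. To a free $(j+1)$-subset $G$ and a $(d+1)$-subset $H\subseteq G$, associate a triple $(G-x,F,x)$ given by (2). This map is injective, so
$$f_{j+1}\binom{j+1}{d+1}\le f_j\binom jd\,r .$$
Hence $f_{j+1}\le rf_j$. The expected number of free subsets of $W$ is therefore
$$\sum_jf_jp^j\le\sum_{j<d}\binom mj+\binom md\sum_{i\ge0}(pr)^i\le2\Phi_d(m).$$
Lemma 1(i) concludes the proof. □

**Lemma 6.** *Let $\mathcal T$ be a family of sets that all have $s$-frames. Suppose that no set sandwiches more than $L$ members of $\mathcal T$. Then, for an absolute constant $c_0$,*
$$|\mathcal T|\le2^{c_0d\log^2(2ds)}\,\Phi_d(m)\,L .$$

*Proof.* Fix an $s$-frame $(Y_T,E_T)$ for each $T\in\mathcal T$. Put
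$$K=16br,\qquad t=2d\lceil\log(K+1)\rceil,\qquad\lambda=\frac1{4r},\qquad\lambda'=\frac1{4K}.$$

1) *Encoding.* Let $W$ be a $\lambda$-random subset of $S$, and let $C_T=Y_T\cap W$. Call $T$ *good* if
$$E_T\cap W=\emptyset\quad\text{and}\quad|Y_T\setminus B(C_T)|\le K .$$
The first condition fails with probability at most $s\lambda\le1/4$. By Lemmas 1(ii) and 5(ii) and Markov's inequality, the second fails with probability at most $b/(\lambda K)=1/4$. The expected number of good members is thus at least $|\mathcal T|/2$.

For good $T$, apply Lemma 1(iii) to the operator $A$ and the set $T\setminus B(C_T)$. We obtain a set $Z_T$ with
$$Z_T\subseteq T\setminus B(C_T)\subseteq A(Z_T),\qquad|Z_T|\le t .$$
Call $(C_T,Z_T)$ the *code* of $T$. By Lemma 5(i) and (F1), $B(C_T)\subseteq A(T)$. Hence $B(C_T)\cup A(Z_T)$ sandwiches $T$. This set depends only on the code, so at most $L$ good members share a code.

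2) *Counting the codes.* Fix $W$. For each code $(C,Z)$ that occurs, select one good member with this code, and let $(Y,E)$ be its frame. Let $W'$ be an independent $\lambda'$-random subset of $S$. Say that the code is *captured* if
$$W'\cap\big(E\cup(Y\setminus B(C))\big)=Z .$$
The set in parentheses contains $Z$ and has at most $s+K\le2K$ elements. So the code is captured with probability at least $(\lambda')^t(1-2K\lambda')=(4K)^{-t}/2$.

Suppose that the code is captured. Since $Z\subseteq Y$, the set $E$ is disjoint from $W\cup W'$. By Lemma 5(i), the set $H=Y\cap(W\cup W')$ is then closed in $W\cup W'$ for $B$. Given $W$ and $W'$, it determines the code, because
$$C=H\cap W,\qquad Z=(H\cap W')\setminus B(C).$$
Thus there are at most as many captured codes as sets closed in $W\cup W'$.

The union $W\cup W'$ is $p$-random with $p\le\lambda+\lambda'\le1/(2r)$. Averaging over $W'$ and $W$ and using Lemma 5(iii), the expected number of codes is at most $4(4K)^t\Phi_d(m)$. Consequently,
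$$|\mathcal T|\le8(4K)^t\,\Phi_d(m)\,L .$$
The lemma follows because $\log K=O(\log(2ds))$. □

When $d=1$, all frames are close to one another, and the polynomial factor disappears.

**Lemma 7.** *If $d=1$, the assumptions of Lemma 6 imply $|\mathcal T|\le2^{c_1\log^2(2s)}L$ for an absolute constant $c_1$.*

*Proof.* For any two distinct points $x,y$, we have $y\in A(\{x\})$ or $x\in A(\{y\})$. We may assume that $\mathcal T$ is nonempty. Fix an $s$-frame $(Y_1,E_1)$ of one member, and put
$$U_1=\{x\in S\setminus Y_1:|A(\{x\})\setminus Y_1|\le5s\},\qquad U_2=\{y\in Y_1:y\text{ is }5s\text{-fragile over }Y_1\}.$$
Counting pairs gives $\binom{|U_1|}2\le(5s-1)|U_1|$, so $|U_1|\le10s$. Lemma 4 gives $|U_2|\le20s$. Thus $U=U_1\cup U_2$ has at most $30s$ elements.

Let $(Y,E)$ be an $s$-frame of any $T\in\mathcal T$. Put $u=|Y\setminus Y_1|$ and $v=|Y_1\setminus Y|$. Counting the pairs between these two sets and using (F2) for both frames, we get $uv\le s(u+v)$. Hence $\min\{u,v\}\le2s$. Since $|u-v|\le2s$ by (F1), both $u$ and $v$ are at most $4s$.

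Now (F2) gives $Y\setminus Y_1\subseteq U_1$. Also, a point of $Y_1\setminus A(T)$ is $s$-fragile over $Y$ by (F1) and (F3), and hence $5s$-fragile over $Y_1$. Therefore
$$T\setminus U\subseteq Y_1\setminus U_2\subseteq A(T).$$
By Lemma 1(iii), there is $Z\subseteq T\cap U$ with $T\cap U\subseteq A(Z)$ and $|Z|\le2\lceil\log(30s+1)\rceil$. The set $(Y_1\setminus U_2)\cup A(Z)$ sandwiches $T$, and there are only $2^{O(\log^2(2s))}$ possible sets $Z$. □

*Proof of Theorem 1.* Let $\mathcal T$ be a separated family of size $\rho(S)$. For $k\ge1$, let $\mathcal T_k$ consist of the members for which $k$ is the least positive integer such that a $ck$-frame exists. These families partition $\mathcal T$.

No set sandwiches more than $2^{m/2-k+1}$ members of $\mathcal T_k$. For $k=1$, this is Lemma 2. For $k\ge2$, it follows from Lemma 3 applied with $k-1$. Lemma 6 now gives
$$\rho(S)\le\Phi_d(m)\,2^{m/2}\sum_{k\ge1}2^{\,1-k+c_0d\log^2(2dck)} .$$
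We have $\log(2dc)=O(d)$ and $\log^2k=O(\sqrt k)$. So the exponent is at most $-k/2+O(d^3)$, and the sum is $2^{O(d^3)}$. For $d=1$, use Lemma 7 in place of Lemma 6. □

## 5 Is the upper bound attained?

In this section, we show that Theorem 1 has the right order for every fixed $d$, and that every growth rate between $1$ and $\sqrt2$ occurs.

**Theorem 2.** *For every $d\ge2$, there is a monotone PAC algorithm of dVC dimension $d$ such that, for all $m\ge16d$,*
$$\tau(m)\ge\Big(\frac m{64d}\Big)^d\,2^{\lfloor m/2\rfloor}.$$

**Theorem 3.** *For every $\alpha\in[0,1/2]$, there is a monotone PAC algorithm of dVC dimension $1$ such that, for all $m\ge1$,*
$$2^{\lfloor\alpha m\rfloor}\le\tau(m)\le1+m(1+2^{\alpha m}).$$

Both proofs construct one operator for each size and then combine them. Let $A_j$, $j\ge j_0$, be operators on pairwise disjoint finite sets $S_j$. Their *stack* is the following algorithm on $X=\bigcup_jS_j$. Set $A(\emptyset)=\emptyset$. For finite nonempty $T$, let $j$ be the largest index with $T\cap S_j\ne\emptyset$, and set
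$$A(T)=A_j(T\cap S_j)\cup\bigcup_{i<j}S_i .$$

**Lemma 8.** *The stack is a monotone algorithm. Its dVC dimension is the maximum of $1$ and the supremum of the sizes of the free sets of the operators $A_j$.*

*Proof.* Clearly $T\subseteq A(T)$. Enlarging a nonempty $T$ either preserves $j$, in which case the monotonicity of $A_j$ applies, or increases $j$, in which case the new output contains every block met by the old one. So $A$ is monotone.

Singletons are free. A free set cannot meet two blocks, since a point in the lower block belongs to the output of the remaining points. Finally, a subset of $S_j$ with at least two elements is free for $A$ if and only if it is free for $A_j$. □

For Theorem 2, we use about $m^d$ sets of size $\lfloor m/2\rfloor$, each of which copies its subsets into its complement. The sets are chosen so that a constant fraction of the outputs still reveal which set produced them. They are built from root-to-leaf paths in trees, a standard source of classes of VC dimension one (Ben-David, 2015).

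*Proof of Theorem 2.* Fix $m\ge16d$ and let $n=\lfloor m/2\rfloor$. Let $h\ge1$ be the largest integer with $d2^{h+2}\le m/2$. Then $2^h>m/(16d)$.

1) *Construction.* Let $V$ be the set of triples $(i,w,a)$, where $i\in[d]$, $w$ is a binary word of length between $1$ and $h$, and $a\in\{1,2\}$. Thus $V$ consists of $d$ binary trees, with the roots removed and every other node doubled. Its size is $d(2^{h+2}-4)\le m/2-4d$. Let $S_m$ be the disjoint union of $V$, a set $P$ of size $n-2dh\ge0$, and a set $Q$ chosen so that $|S_m|=m$. Then $|Q|\ge d$.

For $u\in\{0,1\}^h$, let $\pi_i(u)=\{(i,w,a)\in V:w\text{ is a prefix of }u\}$. For $v=(v_1,\dots,v_d)\in(\{0,1\}^h)^d$, put
$$Y_v=P\cup\bigcup_{i\in[d]}\pi_i(v_i),\qquad\Lambda_v=\{(i,v_i,1):i\in[d]\}.$$
Since $|Y_v|=n\le m-n$, there is an injection $\phi_v:Y_v\to S_m\setminus Y_v$ with $\phi_v(\Lambda_v)\subseteq Q$.

Let $\operatorname{cl}(T)$ be the intersection of all sets $Y_v$ that contain $T$, with $\operatorname{cl}(T)=S_m$ if there is none. Define
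$$A_m(T)=\begin{cases}Y_v\cup\phi_v(T)&\text{if $v$ is the only index with }T\subseteq Y_v,\\ \operatorname{cl}(T)&\text{if there is no such index, or more than one.}\end{cases}$$
We always have $T\subseteq\operatorname{cl}(T)\subseteq A_m(T)$. Let $T\subseteq T'$. If $T$ falls in the first case, then either $T'$ falls in the first case with the same $v$, or $A_m(T')=S_m$. If $T$ falls in the second case, then $A_m(T)\subseteq\operatorname{cl}(T')\subseteq A_m(T')$. Hence $A_m$ is an operator.

2) *Free sets.* Suppose that $G$ is free and $|G|=d+1\ge3$. Every output contains $P$, so $G\cap P=\emptyset$. For each $x\in G$, we have $A_m(G-x)\ne S_m$, so $G-x$ lies in some $Y_v$. Thus any two points of $G$ lie in a common $Y_v$, and in particular $G\subseteq V$.

Two points $x,y\in G$ belong to the same tree, and hence to a common path. Say that the word of $x$ is a prefix of the word of $y$. Then $x\in\operatorname{cl}(\{y\})\subseteq A_m(G-x)$, a contradiction.

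On the other hand, $\Lambda_v$ is free. Indeed, after removing $(i,v_i,1)$, the remaining points lie in every $Y_{v'}$ obtained by changing $v_i$. The largest free sets therefore have exactly $d$ elements.

3) *Counting the outputs.* Fix $v$. The $2^{n-d}$ sets $T$ with $\Lambda_v\subseteq T\subseteq Y_v$ fall in the first case and have distinct outputs. Choose one of them uniformly. Since $\phi_v(\Lambda_v)\subseteq Q$, the points of $V\setminus Y_v$ belong to $A_m(T)$ independently, each with probability $0$ or $1/2$.

For $i\in[d]$ and $j\in[h]$, there are $2^{j-1}$ words $u\in\{0,1\}^h$ whose longest common prefix with $v_i$ has length $h-j$. For each of them, $\pi_i(u)$ has $2j$ points outside $Y_v$. The probability that $A_m(T)$ contains some $\pi_i(u)$ with $u\ne v_i$ is thus at most
$$\sum_{j\ge1}2^{j-1}4^{-j}=\frac12 .$$
These events are independent for different $i$. So at least $2^{n-2d}$ of the outputs contain $Y_v$ and no other $Y_{v'}$. Such outputs are different for different $v$. Hence the number of outputs on nonempty inputs is at least
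$$2^{hd}\,2^{n-2d}\ge\Big(\frac m{64d}\Big)^d2^n .$$

Let $A$ be the stack of the operators $A_m$, $m\ge16d$. The last quantity is a lower bound on $\rho(S_m)$. By Lemma 8 and Proposition 1, $A$ is monotone, has dVC dimension $d$, and is PAC. □

*Proof of Theorem 3.* For $j\ge1$, put $p=\lfloor\alpha j\rfloor$. Let $S_j$ be the disjoint union of sets $P,Q,R$ of sizes $p$, $p$ and $j-2p$. Fix a bijection $\phi:P\to Q$, and define
$$A_j(T)=\begin{cases}S_j&\text{if }T\cap Q\ne\emptyset,\\ P\cup R\cup\phi(T\cap P)&\text{if }R\subseteq T\subseteq P\cup R,\\ P\cup R&\text{otherwise.}\end{cases}$$
This is an operator. It has no free pair, because every output contains $P\cup R$ and each point of $Q$ alone produces $S_j$. The stack $A$ is therefore monotone and PAC, with dVC dimension $1$. The inputs $R\cup T'$ with $T'\subseteq P$ give $\rho(S_j)\ge2^p$, which proves the lower bound.

For the upper bound, let $|S|\le m$ and $\emptyset\ne T\subseteq S$. The set $A(T)\cap S$ is determined by the largest index $j$ met by $T$, which takes at most $m$ values, and by $A_j(T\cap S_j)\cap S$. Fix $j$. If $R\not\subseteq S$, the latter set takes at most two values. If $R\subseteq S$, it takes at most $1+2^q$ values, where $q\le p$ is the number of pairs $\{x,\phi(x)\}$ contained in $S$. In this case $m\ge j-2p+2q$, so
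$$\alpha m\ge\alpha j-2\alpha(p-q)\ge p-(p-q)=q .$$
Adding the empty input gives the bound. □

**Corollary 1.** *The set of growth rates of monotone algorithms is exactly $[1,\sqrt2]\cup\{2\}$. For a monotone algorithm $A$, the following are equivalent: (i) $A$ is PAC; (ii) $\tau(m)<2^m$ for some $m$; (iii) $\gamma(A)\le\sqrt2$.*

*Proof.* By Proposition 1, both (i) and (ii) are equivalent to finite dVC dimension. Finite dimension implies (iii) by Theorem 1, whereas infinite dimension gives $\gamma(A)=2$. Theorem 3 realizes every rate $2^\alpha\in[1,\sqrt2]$. The algorithm $A(T)=T$ on an infinite set has rate $2$. □

## 6 Illustrative examples

We give two examples. The first shows that the extreme rate $\sqrt2$ occurs for a classical algorithm. The second translates Theorem 1 into graph theory.

### 6.1 Safety margins

*Example 1 (Union of balls).* Let $X$ be a metric space and let $r>0$. Let $A(T)$ be the union of the closed balls of radius $r$ centered at the points of $T$. This is the support estimator of Devroye & Wise (1980) with a fixed radius. It is monotone, and its free sets are the finite sets whose pairwise distances exceed $r$.

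For a concrete instance, let $e_0,e_1,\dots$ be orthonormal vectors. Take $X=\{e_i:i\ge1\}\cup\{e_0+e_i:i\ge1\}$ and $r=3/2$. ◁

**Proposition 2.** *The concrete algorithm in Example 1 is PAC, has dVC dimension $2$, and has growth rate $\sqrt2$.*

*Proof.* Distinct points in the same part of $X$ are at distance $\sqrt2$. The distance from $e_i$ to $e_0+e_j$ is $1$ if $i=j$ and $\sqrt3$ otherwise. So the dVC dimension is $2$. For $T\subseteq\{e_1,\dots,e_m\}$, we have $e_0+e_i\in A(T)$ if and only if $e_i\in T$. Hence $\tau(2m)\ge2^m$. Apply Proposition 1 and Theorem 1. □

For this algorithm, the confidence bound $2e^{-\epsilon m/4}\tau(2m)$ of Berger & Jungers (2026, Theorem 1) exceeds $1$ for every $m$. Yet, by Proposition 1, $272$ samples suffice for $\epsilon=\delta=0.05$.

### 6.2 Neighborhoods in graphs and tournaments

*Example 2 (Closed neighborhoods).* In a directed graph on $m$ vertices, let $A(T)$ consist of $T$ and all its out-neighbors. The free sets are the independent sets. ◁

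By Theorem 1, a tournament has $O(2^{m/2})$ distinct sets $A(T)$. This order is attained by any tournament with arcs $a_i\to b_i$ and $b_j\to a_i$ for $j\ne i$, where $i,j\in[\lfloor m/2\rfloor]$.

Likewise, an undirected graph with independence number $d$ has $O_d(m^d2^{m/2})$ distinct sets $A(T)$. These sets are in bijection with the *digitally convex* sets of the graph, that is, the sets $T$ that are maximal for their value of $A(T)$. The graph behind Proposition 2 consists of two cliques joined by a perfect matching. For cliques of size $n$, Carr et al. (2020, Theorem 3.1) give the exact count $2^{n+1}-2$.

## 7 Conclusion

We determined the largest internal growth of a monotone algorithm of finite dVC dimension $d$, up to a factor depending only on $d$. It has order $2^{m/2}$ for $d=1$ and $m^d2^{m/2}$ for $d\ge2$. Internal growth therefore still characterizes the PAC property of monotone algorithms without stability, but the optimal threshold on the growth rate moves from $1$ to $\sqrt2$.

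The dependence on $d$ remains open. For $d\ge2$ and large $m$, our results place the ratio of the extremal growth to $\Phi_d(m)2^{m/2}$ between $2^{-O(d)}$ and $2^{O(d^3)}$. An upper bound of $2^{O(d)}$ would give a nearly sharp statement when $d$ grows with $m$ as well.
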